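\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Zw}{\mathcal{Z}_w}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf The Price of Tractability in Zonotopic Data-Driven Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of a stabilizing gain for an unknown linear system from $T$ persistently exciting input-state samples, when each noise sample lies in a known full-dimensional zonotope. We analyze a semidefinite program of polynomial size whose solutions stabilize every system consistent with the data. It is feasible whenever some state feedback, linear or not, admits a common quadratic Lyapunov function under a noise bound that is $O(\sqrt{\log T})$ times larger. It is also feasible whenever the true system has an invariant tube, of any shape, that fits in the symmetric hull of the data shrunk by a factor $O(\sqrt{\log T})$. This order is tight for the program. Moreover, the exponent $1/2$ is optimal among all efficient methods: unless NP has quasi-polynomial time algorithms, no polynomial-time algorithm can always find a gain that stabilizes all consistent systems when the slack is only $(\log T)^{1/2-\epsilon}$. The results also hold for ellipsoidal noise bounds, where they determine the worst-case loss of the standard S-procedure.
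\end{abstract}

\section{Introduction}
Robust data-driven control works with the set of all models that could have produced the recorded data, and looks for one controller that serves the whole set. When the noise is bounded in energy, quadratic stabilization of this set is characterized by a single linear matrix inequality (LMI) \cite{vw}. Constrained control usually starts from a different description, in which \emph{each} noise sample lies in a known set. For this description, the known tests of polynomial size are only sufficient.

The tube-based scheme of Russo and Proutiere \cite{rp} shows why this matters. The noise lies in a zonotope, and the error tube is bounded provided that a gain $K$ with a common quadratic Lyapunov function is available. To obtain $K$, they either impose one LMI at each of the $2^{n(n+m)}$ vertices of an outer approximation of the model set, or sample this approximation and accept a probabilistic guarantee. This leaves a basic question open: \emph{how much of the noise tolerance contained in the data can an efficient algorithm use?}

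We answer it up to a factor $(\log T)^{o(1)}$, where $T$ is the number of samples. Throughout, the data are persistently exciting and the noise set is full-dimensional.
\begin{itemize}
\item One LMI of polynomial size loses at most a factor $O(\sqrt{\log T})$ in the noise bound, with constants that do not depend on the system or on the zonotope (Theorem~\ref{thm:upper}). The benchmark may be any state feedback with a common quadratic Lyapunov function. It may also be any invariant tube of the true system, measured against the size of the data.
\item Unless NP has quasi-polynomial time algorithms, no polynomial-time algorithm loses only $(\log T)^{1/2-\epsilon}$ (Theorem~\ref{thm:lower}). This holds even if the algorithm just has to output a gain that makes each consistent system stable, with no certificate.
\end{itemize}
Section~\ref{sec:ex} shows unconditionally that the LMI can lose a factor of order $\sqrt{\log T}$, and that the matrix zonotope used in \cite{rp} can lose a factor of order $\sqrt T$.

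\section{Related work}
Matrix zonotopes that contain the consistent models were introduced in \cite{alanwar1} and used for predictive control in \cite{alanwar2,rp,farjadnia}. The work \cite{xie} tightens them through input design. For quadratic stability of a \emph{given} matrix zonotope with rank-one generators, the matrix cube theorem \cite{cube} gives a test that is tight within $\pi/2$. It does not account for the loss incurred in passing from the data to that zonotope.

Sample-wise bounds are commonly handled by an S-procedure with one multiplier per sample \cite{bisoffi,berberich}. See \cite{wang} for a recent use in the design of invariant sets, and \cite{huang} for an alternative noise model. Our LMI is this test, combined with an optimized outer ellipsoid of the noise zonotope, and we do not claim it as new. Our contribution is the converse. To our knowledge, neither a dimension-free bound on the loss of this test nor a matching hardness result was known. Nonlinear feedback is a stronger benchmark than linear feedback, even for quadratic stabilization \cite{petersen}.

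The upper bound uses Gaussian rounding of dual solutions, as in \cite{nesterov,nrt,cube,bnr}. Logarithmic factors of the same origin appear in the operator norm bounds of \cite{jkn}.

Exact robust stability analysis is NP-hard \cite{nemirovski}. Closer to our lower bound, the width of a set of $s$ points is hard to approximate within any constant \cite{brieden}, and quasi-NP-hard to approximate within $(\log s)^{\delta}$ for some $\delta>0$ \cite{vvyz}. We reach the exponent $1/2$ by combining a recursive construction in the spirit of these papers with the projection games of Minzer and Zheng \cite{mz}. The passage from games to quadratic objectives follows \cite{arora,ds}, and the final self-reduction is Selman's \cite{selman}.

\section{Problem Statement and Preliminaries}
\subsection{Set Representations}
We write $|x|$ for the Euclidean norm, and $|x|_P=(x^\top Px)^{1/2}$ for $P\succ0$.

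\begin{definition}[Zonotope]
For $G=[g_1,\dots,g_\gamma]$, the centered zonotope $\langle 0,G\rangle$ is the set $\{G\beta:\|\beta\|_\infty\le1\}$. Its support function is $h(p)=\sum_i|g_i^\top p|$.
\end{definition}

\begin{definition}[Data norm]
For a matrix $D$ of full row rank, let $\|z\|_D=\min\{\|c\|_1:Dc=z\}$.
\end{definition}
The unit ball of $\|\cdot\|_D$ is the symmetric convex hull of the columns of $D$. The dual norm is $\delta\mapsto\|D^\top\delta\|_\infty$.

\subsection{Problem Statement}
\noindent\textbf{Model.} The system is
\begin{equation}
x_{t+1}=A_0x_t+B_0u_t+w_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and unknown $\Theta_0=[A_0\ B_0]$. We observe a trajectory of length $T$, and set $z_t=(x_t,u_t)$ and $D=[z_0,\dots,z_{T-1}]$.

\begin{assumption}\label{as:noise}
For all $t$, $w_t\in\Zw=\langle0,G\rangle$, where $G$ is known and has rank $n$.
\end{assumption}
\begin{assumption}\label{as:rank}
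The matrix $D$ has rank $n+m$.
\end{assumption}
A known nonzero center of the noise can be subtracted from the successor states. For $\alpha>0$, the models consistent with the noise bound $\alpha\Zw$ are
\[
\Sigma(\alpha)=\{\Theta=[A\ B]:\ x_{t+1}-\Theta z_t\in\alpha\Zw,\ 0\le t<T\}.
\]
The set $\Sigma(1)$ is the exact consistent set, and it contains $\Theta_0$. We use three benchmarks.

\begin{definition}
The set $\Sigma(\alpha)$ is \emph{quadratically stabilizable} if there are $K$ and $P\succ0$ with $(A+BK)^\top P(A+BK)\prec P$ for all $[A\ B]\in\Sigma(\alpha)$.

It has a \emph{quadratic control Lyapunov function} if there is $P\succ0$ such that each $x\ne0$ has an input $u$ with $|Ax+Bu|_P<|x|_P$ for all $[A\ B]\in\Sigma(\alpha)$.

The true system has a \emph{tube of size $\eta$} if there are a nonempty compact set $\mathcal S$ and a point $\bar z$ such that each $x\in\mathcal S$ has an input $u$ with
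\[
A_0x+B_0u+\Zw\subseteq\mathcal S,\qquad \|(x,u)-\bar z\|_D\le\eta .
\]
\end{definition}
The last notion involves no Lyapunov function. Suppose that any causal controller, possibly designed with knowledge of $\Theta_0$, keeps $(x,u)$ within distance $\eta$ of $\bar z$ at all times and for all noise sequences. Then the closure of its reachable set is a tube of size $\eta$.
\vspace{4pt}

\noindent\textbf{Problem statement.} We seek the smallest slack $\kappa$ for which a gain stabilizing all of $\Sigma(1)$ can be computed efficiently whenever $\Sigma(\kappa)$ is quadratically stabilizable. We ask the same question for the other two benchmarks.

\section{Method}
We first present the design and its guarantee. We then show that the guarantee is essentially the best possible.

\subsection{Offline Design Phase}
The variables are $X=X^\top\in\R^{n\times n}$, $Y\in\R^{m\times n}$, and probability vectors $\tau\in\R^T$ and $\lambda\in\R^\gamma$ with $\lambda>0$. Let
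\[
V=\begin{bmatrix}X\\Y\end{bmatrix},\quad
S_\lambda=\sum_i\frac{g_ig_i^\top}{\lambda_i},\quad
\zeta_t=\begin{bmatrix}x_{t+1}\\-z_t\\0\end{bmatrix}.
\]
The design condition is
\begin{equation}\label{eq:lmi}
\mathcal L=\begin{bmatrix}X-S_\lambda&0&0\\0&0&V\\0&V^\top&X\end{bmatrix}
+\sum_t\tau_t\zeta_t\zeta_t^\top\succ0 .
\end{equation}
A Schur complement in $\diag(\lambda)$ turns \eqref{eq:lmi} into an LMI of size $3n+m+\gamma$. With $r_t=p^\top x_{t+1}-y^\top z_t$, the quadratic form of $\mathcal L$ at $(p,y,q)$ is
\begin{equation}\label{eq:form}
p^\top Xp+q^\top Xq+2y^\top Vq+\sum_t\tau_tr_t^2-p^\top S_\lambda p .
\end{equation}
By the Cauchy--Schwarz inequality, $h(p)^2\le p^\top S_\lambda p$.

\begin{lemma}[Soundness]\label{lem:sound}
If \eqref{eq:lmi} holds, then $K=YX^{-1}$ and $P=X^{-1}$ quadratically stabilize $\Sigma(1)$.
\end{lemma}
\begin{proof}
Let $\Theta\in\Sigma(1)$ and put $y=\Theta^\top p$ in \eqref{eq:form}. Then $r_t^2\le h(p)^2\le p^\top S_\lambda p$. Hence $p^\top Xp+q^\top Xq+2p^\top(A+BK)Xq>0$ for all $(p,q)\neq0$. A Schur complement gives the claim.
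\end{proof}

Our first main result is the converse. Let
\[
\ell=\min\{2+2\ln(2T),\ n+m\}.
\]
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:noise} and \ref{as:rank}, condition \eqref{eq:lmi} is feasible in each of the following cases.
\begin{enumerate}
\item[(a)] $\Sigma(1+5\sqrt\ell)$ is quadratically stabilizable.
\item[(b)] $\Sigma(1+C\sqrt\ell)$ has a quadratic control Lyapunov function, where $C=12000$.
\item[(c)] The true system has a tube of size $1/(3\sqrt\ell)$.
\end{enumerate}
\end{theorem}
We have not optimized the constants. All three cases follow from one Gaussian certificate of infeasibility. We split $y=(y_x,y_u)\in\R^n\times\R^m$.

\begin{lemma}[Gaussian certificate]\label{lem:dual}
If \eqref{eq:lmi} is infeasible, there is a centered Gaussian vector $(p,y,q)$ such that
\begin{equation}\label{eq:cov}
\E[pp^\top+qq^\top+y_xq^\top+qy_x^\top]=0,\quad \E[y_uq^\top]=0 .
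\end{equation}
Moreover, let $\sigma_i^2=\E(g_i^\top p)^2$, $\sigma=\sum_i\sigma_i$, $\delta=y-\Theta_0^\top p$ and $M=\|D^\top\delta\|_\infty$. Then
\begin{equation}\label{eq:mom}
\sigma>0,\quad \E h(p)=\sqrt{2/\pi}\,\sigma,\quad \E M^2\le4\ell\sigma^2 .
\end{equation}
\end{lemma}
\begin{proof}
The matrices dominated by some value of $\mathcal L$ form a convex set, because $S_\lambda$ is matrix convex in $\lambda$. This set misses the open cone of positive definite matrices. Separation gives $\Omega\succeq0$, $\Omega\ne0$, with $\tr(\Omega\mathcal L)\le0$ for all values of the variables. Let $(p,y,q)$ have covariance $\Omega$, so that \eqref{eq:form} always has nonpositive mean.

Since $X$ and $Y$ are unconstrained, \eqref{eq:cov} follows. Optimizing over $\tau$ and $\lambda$ gives
\[
\max_t\E r_t^2\le\inf_\lambda\sum_i\sigma_i^2/\lambda_i=\sigma^2 .
\]
If $\sigma=0$, then $p=0$ by Assumption \ref{as:noise}, then $y=0$ by Assumption \ref{as:rank}, and then $q=0$ by \eqref{eq:cov}. This contradicts $\Omega\ne0$. The formula for $\E h(p)$ is immediate.

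We have $z_t^\top\delta=p^\top w_t-r_t$, and $p^\top w_t$ has standard deviation at most $\sigma$. So each $z_t^\top\delta$ has standard deviation at most $2\sigma$. Integrating the bound $\Prob(M^2>4\sigma^2v)\le\min\{1,2Te^{-v/2}\}$ gives $\E M^2\le4\sigma^2(2+2\ln(2T))$. Finally, write $\delta$ as a linear image of a standard Gaussian $\xi\in\R^{n+m}$. Then $M\le2\sigma|\xi|$, so $\E M^2\le4\sigma^2(n+m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose that \eqref{eq:lmi} is infeasible, and take $(p,y,q)$ from Lemma \ref{lem:dual}. Note that $p\ne0$ almost surely.

\emph{A pointwise inequality.} In cases (a) and (b), let $\Sigma(1+a)$ be the set in the hypothesis, let $P$ be its Lyapunov matrix, and put $X=P^{-1}$. Given $q$, let $z=(Xq,u)$, where $u$ is the input that the hypothesis assigns to the state $Xq$. Take $z=0$ if $q=0$. For $p\ne0$ and $\Theta\in\Sigma(1+a)$, completing the square in $p$ gives
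\[
p^\top Xp+q^\top Xq+2p^\top\Theta z>0 .
\]
Choose $w\in\Zw$ with $p^\top w=-h(p)$. Choose $\delta'$ with $\|D^\top\delta'\|_\infty\le a$ and $z^\top\delta'=a\|z\|_D$. Then $\Theta=\Theta_0+w\delta'^\top$ belongs to $\Sigma(1+a)$, and
\[
y^\top z=p^\top\Theta z+a\,h(p)\|z\|_D+\delta^\top z .
\]
Since $|\delta^\top z|\le M\|z\|_D$, we obtain
\begin{equation}\label{eq:point}
p^\top Xp+q^\top Xq+2y^\top z>2\big(a\,h(p)-M\big)\|z\|_D .
\end{equation}

\emph{Case (a).} Here $z=(Xq,KXq)$ is linear in $q$, and the left side of \eqref{eq:point} has mean zero by \eqref{eq:cov}. With $\nu=\|z\|_D$, we get
\begin{equation}\label{eq:casea}
a\,\E[h(p)\nu]<\E[M\nu].
\end{equation}
The conditional mean of $\nu$ given $g_i^\top p$ is an even convex function of $g_i^\top p$, and hence is nondecreasing in $|g_i^\top p|$. By Chebyshev's association inequality, $\E[|g_i^\top p|\nu]\ge\E|g_i^\top p|\,\E\nu$. So the left side of \eqref{eq:casea} is at least $a\sqrt{2/\pi}\,\sigma\,\E\nu$.

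Next, $\nu$ is a seminorm of a standard Gaussian vector. If $b$ is its Lipschitz constant, then $\E\nu\ge\sqrt{2/\pi}\,b$, and $\mathrm{Var}(\nu)\le b^2$ by the Gaussian Poincar\'e inequality. Thus $\E\nu^2\le(1+\pi/2)(\E\nu)^2$. By \eqref{eq:mom}, the right side of \eqref{eq:casea} is at most $2\sqrt{(1+\pi/2)\ell}\,\sigma\,\E\nu$. This contradicts \eqref{eq:casea} for $a=5\sqrt\ell$.

\emph{A reflection.} For the other two cases, write $(p,y)=(\hat p,\hat y)+(\tilde p,\tilde y)$, where $(\hat p,\hat y)=\E[(p,y)\mid q]$. Put
\[
(p^\pm,y^\pm)=(\hat p,\hat y)\pm(\tilde p,\tilde y).
\]
Both triples $(p^\pm,y^\pm,q)$ have the law of $(p,y,q)$. Define $\delta^\pm$ and $M^\pm$ accordingly. By \eqref{eq:cov}, $\hat y_u=0$. Hence averaging over the two signs removes the input, however it depends on $q$.

\emph{Case (b).} Apply \eqref{eq:point} to both triples, with the same $z$. The average of the two left sides is
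\[
\psi=\hat p^\top X\hat p+\tilde p^\top X\tilde p+q^\top Xq+2\hat y_x^\top Xq .
\]
If $a\,h(p^\pm)>M^\pm$ for both signs, then $\psi>0$. Therefore
\begin{equation}\label{eq:caseb}
\Prob(\psi\le0)\le2\,\Prob\big(a\,h(p)\le M\big).
\end{equation}
The variable $\psi$ is a Gaussian quadratic form, and $\E\psi=0$ by \eqref{eq:cov}. So $\psi=\sum_jc_j(\xi_j^2-1)$ with independent standard Gaussians $\xi_j$, and
\[
\E\psi^4=12\Big(\sum_jc_j^2\Big)^2+48\sum_jc_j^4\le15(\E\psi^2)^2 .
\]
H\"older's inequality gives $(\E|\psi|)^2\ge\E\psi^2/15$. Since $\E\psi=0$, we also have $(\E|\psi|)^2\le4\,\E\psi^2\,\Prob(\psi\le0)$. Hence $\Prob(\psi\le0)\ge1/60$, which is also true if $\psi\equiv0$.

On the other hand, $h(p)/\sigma$ is a convex combination of absolute values of standard Gaussians. Jensen's inequality for the convex function $s\mapsto\max\{2-s/\theta,0\}$ gives
\[
\Prob(h(p)\le\theta\sigma)\le2\sqrt{2/\pi}\,\theta\le1.6\,\theta .
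\]
Take $\theta=1/300$ and $a=12000\sqrt\ell$. By Markov's inequality and \eqref{eq:mom},
\[
\Prob(a\,h(p)\le M)\le\tfrac{1.6}{300}+\Prob(M\ge40\sigma\sqrt\ell)
\le\tfrac{1.6}{300}+\tfrac1{400}.
\]
This is less than $1/120$, which contradicts \eqref{eq:caseb}.

\emph{Case (c).} Let $h_{\mathcal S}$ be the support function of the tube, and let $\eta$ be its size. Given $q$, choose $x\in\mathcal S$ with $\hat y_x^\top x=h_{\mathcal S}(\hat y_x)$, and let $z=(x,u)$ with the input supplied by the tube. For both signs,
\begin{align*}
h_{\mathcal S}(p^\pm)&\ge(p^\pm)^\top\Theta_0z+h(p^\pm)\\
&\ge(y^\pm)^\top z-(\delta^\pm)^\top\bar z-\eta M^\pm+h(p^\pm).
\end{align*}
Averaging over the signs replaces $(y^\pm)^\top z$ by $h_{\mathcal S}(\hat y_x)$. Taking expectations then gives
\[
\E h_{\mathcal S}(p)\ge\E h_{\mathcal S}(\hat y_x)+\E h(p)-\eta\,\E M .
\]
By \eqref{eq:cov},
\[
\E[\hat y_x\hat y_x^\top]-\E[pp^\top]=\E[(\hat y_x+q)(\hat y_x+q)^\top]\succeq0 .
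\]
So $\hat y_x$ has the law of $p$ plus an independent centered Gaussian, and $\E h_{\mathcal S}(\hat y_x)\ge\E h_{\mathcal S}(p)$ by convexity. With \eqref{eq:mom}, we conclude that $\sqrt{2/\pi}\le2\eta\sqrt\ell$. This fails for $\eta=1/(3\sqrt\ell)$.
\end{proof}

\noindent\textbf{Running time.} A further factor $2$ of slack makes the method polynomial in the bit model.

\begin{lemma}\label{lem:bits}
Let the data and $G$ be rational. If \eqref{eq:lmi} is feasible for the noise bound $2\Zw$, then a solution for $\Zw$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $(X,Y,\tau,\lambda)$ satisfy \eqref{eq:lmi} with $4S_\lambda$ in place of $S_\lambda$. Below, $c$ denotes positive numbers with $\log(1/c)$ polynomial in the input size.

Setting $p=0$ in \eqref{eq:form} gives $VX^{-1}V^\top\prec\sum_t\tau_tz_tz_t^\top$, so $X$ and $Y$ are bounded by $1/c$. Setting $(y,q)=(\Theta_0^\top p,0)$ gives $X\succ3S_\lambda\succeq cI$.

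Let $\mathcal L'$ be the matrix in \eqref{eq:lmi} at the point
\[
\Big(\tfrac12X,\ \tfrac12Y,\ \tfrac12\tau+\tfrac1{2T}\mathbf 1,\ \tfrac34\lambda+\tfrac1{4\gamma}\mathbf 1\Big).
\]
Its quadratic form is at least
\[
\tfrac23|G^\top p|^2+\tfrac1{2T}\sum_tr_t^2\ge c(|p|^2+|y|^2).
\]
Its last diagonal block is at least $cI$, and its norm is at most $1/c$. The triangle inequality for the seminorm defined by $\mathcal L'$ then gives $\mathcal L'\succeq cI$. So the feasible set contains a relative ball of radius $c$ at distance at most $1/c$ from the origin, and the ellipsoid method applies \cite{gls}.
\end{proof}

\noindent\textbf{Ellipsoidal noise.} Let the noise set be the ellipsoid with support function $h(p)=(p^\top Sp)^{1/2}$, $S\succ0$, and replace $S_\lambda$ by $S$. Then \eqref{eq:lmi} is the usual test with one multiplier per sample \cite{bisoffi}, and all the results above remain true. Indeed, $h(p)$ is a constant multiple of the mean of $|g^\top p|$ over $g\sim N(0,S)$, so the sums over generators become integrals. The bound $\E r_t^2\le\sigma^2$ now follows from $\E r_t^2\le\E h(p)^2$ and Minkowski's inequality.
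\vspace{4pt}

\noindent\textbf{Use in a tube.} The proofs never use that consecutive samples are linked. We may therefore divide the successor states and $\Zw$ by $\rho<1$, and obtain a gain with contraction rate $\rho$ in $|\cdot|_P$.

Let $\bar z_t=(\bar x_t,\bar u_t)$ be a trajectory of a nominal model $\bar\Theta\in\Sigma(1)$. Let $e_t=x_t-\bar x_t$ and $u_t=\bar u_t+Ke_t$, as in \cite{rp}. Since $(\Theta_0-\bar\Theta)\bar z_t\in2\|\bar z_t\|_D\Zw$,
\[
|e_{t+1}|_P\le\rho|e_t|_P+\beta\,(1+2\|\bar z_t\|_D)
\]
for any bound $\beta$ on $|w|_P$ over $\Zw$. This recursion is convex in the nominal trajectory and adds one scalar state per prediction step.

\subsection{Complexity of Selecting a Feedback Gain}
We say that $K$ is \emph{valid} if $A+BK$ is Schur stable for every $[A\ B]\in\Sigma(1)$. No common Lyapunov function is required.

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1/2)$ and let $\kappa=(\ln T)^{1/2-\epsilon}$. Consider rational inputs that satisfy Assumptions \ref{as:noise} and \ref{as:rank}. Unless every problem in NP can be solved in quasi-polynomial time, no deterministic polynomial-time algorithm performs either of the following tasks.
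\begin{enumerate}
\item[(i)] Return a valid gain whenever $\Sigma(\kappa)$ is quadratically stabilizable.
\item[(ii)] Distinguish the case where $\Sigma(\kappa)$ is quadratically stabilizable from the case where no valid gain exists.
\end{enumerate}
For any constant $\kappa\ge1$, task (ii) cannot be performed in polynomial time unless $\mathrm P=\mathrm{NP}$.

These statements remain true if the positive case also promises a tube of size $1/\kappa$. They also remain true if $\Zw$ is replaced by the Euclidean unit ball.
\end{theorem}

We first construct polytopes whose radius is hard to estimate, and then encode them in a trajectory. The last step extracts information from a gain that comes with no certificate.
\vspace{4pt}

\noindent\textbf{Hard polytopes.} A \emph{projection game} with alphabet size $Q$ consists of a rational probability distribution on the edges $e=(v,v')$ of a bipartite multigraph on $\mathcal V\cup\mathcal V'$, and of a possibly partial map $\pi_e:[Q]\to[Q]$ for each edge. Its value is the maximum, over labelings of the vertices by $[Q]$, of the probability that $\pi_e$ maps the label of $v$ to the label of $v'$. We use the following consequence of the main theorem of \cite{mz}.

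\emph{For every $\epsilon'>0$, there are arbitrarily large $Q$ for which it is NP-hard to distinguish projection games of value at least $1/2$ from those of value at most $Q^{-1+\epsilon'}$.}

An \emph{instance} is a pair $(Z,H)$ with $Z\in\{0,\pm1\}^{d\times s}$ and $H\in\mathbb Q^{k\times d}$, such that $\|Z^\top y\|_\infty\ge\|y\|_\infty$ for all $y$. Its polytope and radius are
\[
\mathcal P=\{y:\|Z^\top y\|_\infty\le1\},\qquad R=\max_{y\in\mathcal P}|Hy| .
\]

\begin{lemma}\label{lem:radius}
For every $\epsilon'\in(0,1/2)$ there is $Q\ge2$ with the following property. Given a Boolean formula of length at most $L$ and an integer $r\ge1$, one can build in time $\exp(O(Q^r\ln L))$ an instance with
\[
\ln s=O(Q^r\ln L),\qquad \ln(kd)=O(r\ln L).
\]
Its radius satisfies $R\ge Q^{r(1/2-\epsilon')}$ if the formula is satisfiable, and $R\le1$ otherwise.
\end{lemma}
\begin{proof}
Take $Q$ as above with $Q^{\epsilon'}\ge8$, and reduce the formula to a game. For $y\in\R^{\mathcal V\times[Q]}$, let
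\[
f_{v',c'}(y)=\E\Big[\sum_{c:\,\pi_e(c)=c'}y_{v,c}\ \Big|\ v'\Big].
\]
Choose positive rationals $\omega_{v'}$ with
\[
\tfrac12Q^{1-\epsilon'}\Prob(v')\le\omega_{v'}^2\le Q^{1-\epsilon'}\Prob(v'),
\]
and define $(\Gamma y)_{v',c'}=\omega_{v'}f_{v',c'}(y)$. The matrix $\Gamma$ is entrywise nonnegative.

Let $\|\cdot\|_{(0)}$ be the absolute value. On the $r$-th tensor power of $\R^{\mathcal V\times[Q]}$, define recursively
\[
\|y\|_{(r)}=\max_{v}\sum_{c}\|y_{v,c}\|_{(r-1)},
\]
where $y_{v,c}$ is a slice of $y$. Let $R_r$ be the maximum of $|\Gamma^{\otimes r}y|$ over $\|y\|_{(r)}\le1$.

Suppose that the value is at least $1/2$, and let $y$ be the indicator of an optimal labeling of $\mathcal V$. Jensen's inequality gives
\[
R_1^2\ge\tfrac12Q^{1-\epsilon'}\cdot\tfrac14\ge Q^{1-2\epsilon'} .
\]
Suppose instead that the value is at most $Q^{-1+\epsilon'}$. It suffices to consider $y\ge0$ with $\|y\|_{(1)}\le1$. Then $\sum_{c'}f_{v',c'}\le1$, so
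\[
|\Gamma y|^2\le Q^{1-\epsilon'}\,\E\max_{c'}f_{v',c'}(y).
\]
Give $v$ the label $c$ with probability at least $y_{v,c}$, and give $v'$ a maximizing label $c'$. This shows that the last expectation is at most the value. Hence $R_1\le1$.

We claim that $R_r=R_1^r$. Tensor powers of a maximizer give $R_r\ge R_1^r$. Conversely, let $b_{v,c}=\|y_{v,c}\|_{(r-1)}$. Since $\Gamma\ge0$, the slice $(v',c')$ of $\Gamma^{\otimes r}y$ has Euclidean norm at most $R_{r-1}(\Gamma b)_{v',c'}$. As $\|b\|_{(1)}=\|y\|_{(r)}$, we get $R_r\le R_{r-1}R_1$.

Finally, $\|\cdot\|_{(r)}$ dominates $\|\cdot\|_\infty$. It is the maximum of $s_r$ linear forms with coefficients in $\{0,\pm1\}$, where $s_0=2$ and $s_r=|\mathcal V|\,s_{r-1}^Q$. Thus $\ln s_r\le Q^r\ln(2|\mathcal V|)$. Let these forms be the columns of $Z$, and let $H=\Gamma^{\otimes r}$.
\end{proof}

\noindent\textbf{Encoding in a trajectory.} We use a noise set whose support function satisfies
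\begin{equation}\label{eq:round}
|p|/\sqrt3\le h(p)\le|p| .
\end{equation}
The unit ball qualifies. So does the zonotope with generators $\xi^{(i)}/\gamma$, where $\xi^{(1)},\dots,\xi^{(\gamma)}$ is a $4$-wise independent family of sign vectors. This follows from the second and fourth moments and H\"older's inequality, and such a family can be built in time polynomial in $n$ \cite{abi}.

Let $A_0=I$, let $B_0$ have rank $n$, and let $U$ have $m$ rows and rank $m$. The \emph{experiment} $(B_0,U)$ starts at $x_0=0$ and has zero noise. For each column $u$ of $U$ in turn, it applies $u$ and then $-u$. The columns of $D$ are the vectors $(0,u)$ and $(B_0u,-u)$, so Assumption \ref{as:rank} holds. For $F\in\R^{m\times n}$, write
\[
\|F\|_U=\max_{|x|\le1}\|Fx\|_U=\max_{\|U^\top y\|_\infty\le1}|F^\top y| .
\]

\begin{lemma}\label{lem:exp}
Consider the experiment $(B_0,U)$ under \eqref{eq:round}.
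\begin{enumerate}
\item[(1)] If $B_0F=I$, then the true system has a tube of size $\|F\|_U$, and $\Sigma(\alpha)$ is quadratically stabilizable for all $\alpha<1/\|F\|_U$.
\item[(2)] If $K$ is valid, then $F=K(B_0K)^{-1}$ is well defined, $B_0F=I$, and $\|F\|_U\le\sqrt3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $K=-F$ and $z=(x,-Fx)$. Then $\Theta_0z=0$. Also $z=(B_0u,-u)$ with $u=Fx$, so $\|z\|_D\le\|F\|_U|x|$. Thus $\mathcal S=\Zw$ is a tube of the stated size. For $\Theta\in\Sigma(\alpha)$ we have $|(\Theta-\Theta_0)z_t|\le\alpha$, and hence $|\Theta z|\le\alpha\|F\|_U|x|$. So $P=I$ works.

(2) If $\|U^\top y\|_\infty\le1$ and $w\in\Zw$, then $[I\ \ B_0-wy^\top]\in\Sigma(1)$. The closed loop of this model does not have the eigenvalue $1$, so $(B_0-wy^\top)K$ is invertible. Taking $w=0$ shows that $F$ is well defined. Since
\[
\det\big((B_0-wy^\top)K\big)=(1-y^\top Fw)\det(B_0K),
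\]
the function $w\mapsto y^\top Fw$ never equals $1$ on the convex set $\Zw\ni0$. Therefore $h(F^\top y)<1$, and $|F^\top y|\le\sqrt3$.
\end{proof}

The next construction forces the controller to divide its effort between two channels.

\begin{lemma}\label{lem:two}
Let $(Z_1,H_1)$ and $(Z_2,H_2)$ be instances with the same $k$, with polytopes $\mathcal P_j$ and radii $R_j$. Let $\bar\kappa\ge1$ be an integer. One can build in polynomial time an experiment of length $2(2k+s_1+s_2)$ with the following properties.
\begin{enumerate}
\item[(1)] If $\min\{R_1,R_2\}\le1/(2\bar\kappa)$, then $\Sigma(\bar\kappa)$ is quadratically stabilizable and there is a tube of size $1/\bar\kappa$.
\item[(2)] From any valid gain, one can compute $F_1,F_2\in\mathbb Q^{k\times k}$ with $F_1+F_2=I$ and $|F_j^\top H_jy|\le\sqrt3$ for all $y\in\mathcal P_j$, $j=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x=(x^0,x^1,x^2)\in\R^k\times\R^{d_1}\times\R^{d_2}$ and $u=(a_1,a_2,b_1,b_2)$, with $a_j\in\R^k$ and $b_j\in\R^{d_j}$. With $\mu=4\bar\kappa n$, set
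\begin{align*}
B_0u&=\big(a_1+a_2,\ \mu(b_1-H_1^\top a_1),\ \mu(b_2-H_2^\top a_2)\big),\\
U&=\diag(\mu I_k,\mu I_k,Z_1,Z_2).
\end{align*}
Suppose that $R_1\le1/(2\bar\kappa)$; the other case is symmetric. Define a right inverse $F$ of $B_0$ by
\[
a_1=x^0,\quad a_2=0,\quad b_1=H_1^\top x^0+x^1/\mu,\quad b_2=x^2/\mu .
\]
By duality, $\|b\|_{Z_j}\le\|b\|_1$ and $\|H_1^\top x^0\|_{Z_1}\le R_1|x^0|$. Hence $\|F\|_U\le R_1+\sqrt n/\mu<1/\bar\kappa$, and Lemma \ref{lem:exp}(1) applies.

Given a valid gain, take $F$ from Lemma \ref{lem:exp}(2). On states $(x^0,0,0)$, define $F_j$ by $a_j=F_jx^0$. The identity $B_0F=I$ forces $F_1+F_2=I$ and $b_j=H_j^\top F_jx^0$. The bound $\|b_j\|_{Z_j}\le\sqrt3\,|x^0|$ is claim (2) in dual form.
\end{proof}

\noindent\textbf{Extracting information from a gain.} One gain does not reveal which polytope is small, since a large polytope may be long in only a few directions. We therefore request several gains, and rule out a constant fraction of the directions each time.

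\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Parameters.} Let $\epsilon'=\epsilon/3$. For formulas of length at most $L$, take the least $r\ge1$ with
\[
\Lambda:=Q^r\ge(\ln L)^{1/\epsilon'} .
\]
All experiments below have $\ln T=O(\Lambda\ln L)=O(\Lambda^{1+\epsilon'})$, and they are built in time quasi-polynomial in $L$. Fix an integer
\[
\bar\kappa=O\big(\Lambda^{(1+\epsilon')(1/2-\epsilon)}\big)
\]
that bounds $\kappa$ for all of them. Let $J=O(r\ln L)=O(\Lambda^{2\epsilon'})$ be an integer that bounds $1+\log_{3/2}k$ for the instances of Lemma \ref{lem:radius}.

Divide $H$ by $2\bar\kappa$ in that lemma. We have
\[
(1+\epsilon')(1/2-\epsilon)+\epsilon'<1/2-\epsilon' .
\]
So for large $L$, unsatisfiable formulas give \emph{small} instances, with $R\le1/(2\bar\kappa)$, and satisfiable formulas give \emph{large} instances, with $R^2>384J$.

\emph{Task (ii).} Apply Lemma \ref{lem:two} to two copies of one instance. A small instance gives the positive case. If a valid gain exists, then
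\[
|Hy|\le|F_1^\top Hy|+|F_2^\top Hy|\le2\sqrt3
\]
on $\mathcal P$, so the instance is not large. Task (ii) thus decides satisfiability. For constant $\kappa$, take $\bar\kappa=\lceil\kappa\rceil$ and a constant $r$ with $Q^{r(1/2-\epsilon')}>4\sqrt3\,\bar\kappa$. The reduction then runs in polynomial time.

\emph{Task (i).} Suppose that an algorithm performs it. We give a procedure that takes two instances and names one of them. If one is small and the other is large, it will name the small one. In each round, the current matrices $H_j$ have $k_j\ge1$ rows.

First we bring both instances to the common output space $\R^{k_1}\otimes\R^{k_2}$. Replace the first polytope by the product $\mathcal P_1^{k_2}$, described by $k_2$ diagonal copies of $Z_1$, with the map
\[
(y^{(1)},\dots,y^{(k_2)})\mapsto\frac1{\lceil\sqrt{k_2}\rceil}\sum_{i=1}^{k_2}H_1y^{(i)}\otimes e_i .
\]
Treat the second instance symmetrically. Neither radius increases. Apply Lemma \ref{lem:two} and run the algorithm. As one instance is small, it returns a valid gain, and we obtain $F_1$ and $F_2$. Define $M_1\succeq0$ by
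\[
v^\top M_1v=\frac1{k_2}\sum_{i=1}^{k_2}|F_1^\top(v\otimes e_i)|^2,
\]
and $M_2$ symmetrically. Take $y^{(i)}=\pm y$ with independent random signs in Lemma \ref{lem:two}(2), and average the squared bound. Since $\lceil\sqrt{k_j}\rceil^2\le4k_j$, this gives
\begin{equation}\label{eq:cut}
(H_jy)^\top M_j(H_jy)\le12\qquad(y\in\mathcal P_j,\ j=1,2).
\end{equation}

We claim that, for some $j$, at least $k_j/3$ eigenvalues of $M_j$ are at least $1/16$. Let $E_j$ be spanned by the eigenvectors of $F_jF_j^\top$ with eigenvalue below $1/4$. Since $F_1+F_2=I$, we have $E_1\cap E_2=\{0\}$. So for some $j$, say $j=1$, we have $F_1F_1^\top\succeq\Pi/4$ for an orthogonal projection $\Pi$ of rank at least $k_1k_2/2$. Define $\tilde M$ in the same way as $M_1$, with $\Pi$ in place of $F_1$. Then
\[
0\preceq\tilde M\preceq I,\qquad \tr\tilde M\ge k_1/2,\qquad M_1\succeq\tilde M/4 .
\]
The first two properties force at least $k_1/3$ eigenvalues of $\tilde M$ to be at least $1/4$. The third then proves the claim.

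For this $j$, let the columns of $O$ be orthonormal eigenvectors for the $\lfloor2k_j/3\rfloor$ smallest eigenvalues of $M_j$. Then $OO^\top+16M_j\succeq I$. An approximate eigendecomposition, rounded and slightly scaled down, therefore finds in polynomial time an index $j$ and a rational $O$ of this size with
\[
\|O\|\le1,\qquad OO^\top+16M_j\succeq\Big(1-\frac1{2J}\Big)I .
\]
A number of bits per entry logarithmic in $k_jJ$ suffices. We end the round by replacing $H_j$ with $O^\top H_j$. By \eqref{eq:cut}, the new radius $R_j'$ satisfies
\begin{equation}\label{eq:drop}
\Big(1-\frac1{2J}\Big)R_j^2-192\le (R_j')^2\le R_j^2 .
\end{equation}

We stop when some $k_j$ reaches $0$, and name that instance. Each index is updated at most $J$ times. By \eqref{eq:drop}, the small instance stays small, so every call returns a valid gain. If $R$ is the initial radius of the large instance, its squared radius stays at least $R^2/2-192J>0$. Hence it is never named. On other pairs of instances, a call may exceed its time bound or return a gain with $B_0K$ singular, and we then name either instance.

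To decide a formula, set one variable to each of its two values, run the procedure on the two resulting instances, and discard the branch that it names. Repeat with the remaining variables. If the current formula is satisfiable, then so is the retained branch. Checking the final assignment thus decides satisfiability in quasi-polynomial time.

The two additional statements hold because Lemma \ref{lem:two}(1) supplies the tube, and because the noise set was used only through \eqref{eq:round}.
\end{proof}

\section{Examples}\label{sec:ex}
We give two explicit examples, which need no complexity assumption. Both are experiments in the sense of Lemma \ref{lem:exp}, with $m=n$ and $B_0=I$.
\vspace{4pt}

\noindent\textbf{Tightness of Theorem \ref{thm:upper}.} Take a $\frac12$-net of the unit sphere with at most $5^n$ points. Its symmetric hull contains the ball of radius $\frac12$. Let the columns of $U$ be these points multiplied by $\sqrt{n/3}$, so that $\|I\|_U\le\sqrt{12/n}$. By Lemma \ref{lem:exp}, $\Sigma(\alpha)$ is quadratically stabilizable for all $\alpha<\sqrt{n/12}$, and there is a tube of size $\sqrt{12/n}$.

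Nevertheless, \eqref{eq:lmi} is infeasible. Evaluating \eqref{eq:form} at $y=(p,0)$ and $q=-p$ shows that it would imply
\[
\sum_t\tau_tu_tu_t^\top\succ S_\lambda\succeq I/3,
\]
whereas the left side has trace $n/3$. Since $T\le2\cdot5^n$ and $n+m=2n$, the loss is of order both $\sqrt{\ln T}$ and $\sqrt{n+m}$. The same argument applies to the Euclidean ball.
\vspace{4pt}

\noindent\textbf{Comparison with the matrix zonotope.} Let $n=1$ and $\Zw=[-1,1]$. For an integer $s\ge2$, let $U=[s,1,\dots,1]$ with $s^2$ ones, so that $T=2s^2+2$. By Lemma \ref{lem:exp}, $\Sigma(\alpha)$ is quadratically stabilizable for $\alpha<s$. By Theorem \ref{thm:upper}, condition \eqref{eq:lmi} is feasible for every noise bound $\alpha\Zw$ with $\alpha<s/(1+5\sqrt2)$.

For the noise bound $\alpha\Zw$, the matrix zonotope of \cite{alanwar1,rp} is
\[
\{\Theta_0-WD^\dagger:\ W\in[-\alpha,\alpha]^{1\times T}\}.
\]
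Under a gain $K$, its closed loops fill an interval of half-length $\alpha\|D^\dagger(1,K)\|_1$. The entry of $D^\dagger(1,K)$ at a sample $(u,-u)$ is $u/(2s^2)$, and these entries sum to more than $1/2$. So no gain stabilizes the matrix zonotope once $\alpha\ge2$. It thus loses a factor of at least $\sqrt{(T-2)/8}$, even if all its vertices are enumerated.

\section{Conclusion}
We determined, up to a factor $(\log T)^{o(1)}$ and under a standard complexity assumption, how much noise tolerance an efficient data-driven design must give up when the noise is bounded sample by sample. One LMI loses $O(\sqrt{\log T})$ against linear or nonlinear feedback with a common quadratic Lyapunov function, and against invariant tubes of the true system. No polynomial-time algorithm improves the exponent, even without a certificate. This replaces vertex enumeration and random sampling in the design of the tube gain by a deterministic method with a guarantee.

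Several questions remain open. Our guarantee is stated in terms of the noise bound, so it does not measure how well a method exploits noise samples close to the boundary of $\Zw$. Theorem \ref{thm:upper} does not compare with arbitrary valid gains. Finally, the hard instances use many inputs and a nearly round noise set, and we do not know whether the same exponent holds for a single input or for hypercube noise.

\end{document}
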